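\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Damped composite Gauss-Newton methods converge near regular solutions\\ without growth conditions or tameness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Gauss-Newton methods for minimizing $g(F(x))$, where $F\colon\RR^n\to\RR^m$ is $\mathcal C^1$ and $g$ is a closed convex function which attains its minimum. Near a solution of $F(x)\in\argmin g$ that satisfies Robinson's regularity condition, we prove that the iterates have finite length. This holds for every such $g$ and for all damping parameters, trust region radii and step sizes in $[0,1]$. No growth condition, tameness or descent test is used. The limit is a solution under a natural non-summability condition on the parameters. The basin of convergence and the length bound depend on $g$ only through $\argmin g$. Regularity is necessary for these conclusions to persist under shifts of $F$, and the dependence of the constants on $m$ cannot be removed. For surjective Jacobians and sums of scalar losses, the losses may also be reweighted or subsampled arbitrarily at each iteration. The main tool is a value function, with a Lipschitz constant depending only on $m$, which every proximal step of $g$ decreases by at least the length of the step.
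\end{abstract}

\end{frontmatter}

\begin{figure*}[t]
\centerline{\fbox{\begin{minipage}{13.5cm}
\begin{center}{\bf Composite Gauss-Newton with arbitrary damping}\end{center}
Given $x_0\in\RR^n$, repeat for $k=0,1,\dots$
\begin{equation}\label{eq:algo}
\begin{array}{ll}
\text{\bf Step 1.}&\text{Pick any }\mu_k\in[0,+\infty),\ \Delta_k\in(0,+\infty],\ \alpha_k\in[0,1].\\[3pt]
\text{\bf Step 2.}&\text{Let $d_k$ be the element of least norm in}\\[2pt]
&\quad\displaystyle\argmin_{\|d\|\le\Delta_k}\ g(F(x_k)+\nabla F(x_k)d)+\frac{\mu_k}{2}\|d\|^2.\\[10pt]
\text{\bf Step 3.}&x_{k+1}\leftarrow x_k+\alpha_kd_k.
\end{array}
\end{equation}
\end{minipage}}}
\end{figure*}

\section{Introduction}

The convergence theory of Gauss-Newton methods for a convex composite function $g\circ F$ has two branches. The first concerns undamped steps. Burke and Ferris \cite{BF95} proved quadratic convergence when $g$ has weak sharp minima and the inclusion $F(x)\in\argmin g$ is regular. Sharpness was then removed in \cite{LW02,LN07}: near a regular solution, an undamped step solves the linearized inclusion exactly, as in Robinson's Newton method \cite{Rob72}, and only the set $\argmin g$ matters. The second branch concerns damped steps, as in the Levenberg-Marquardt and prox-linear methods \cite{Nes07,LW16}. These depend on all the sublevel sets of $g$, and the method may be arbitrarily slow. For nonconvex $g\circ F$, the proofs of convergence of the iterates that we know of assume an error bound or a growth condition \cite{DL18,AAFV19}, or a Kurdyka-\L ojasiewicz (KL) inequality. In particular, Pauwels \cite{Pau16}, following \cite{BP16}, proved that bounded iterates of a backtracking scheme converge when the data are tame, that is, definable in an o-minimal structure. A recent KL framework is \cite{XLP26}. In these analyses the damping is tied to the problem, either by a descent test or by a rule involving its constants and exponents.

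We show that, near a regular solution, damped methods need no more than undamped ones. The convex function $g$ is arbitrary, the parameters may be chosen by an adversary, and the objective need not decrease. The iterates still have finite length, with a bound that is the same for all functions $g$ with a given set of minimizers. To our knowledge, this uniformity and the absence of a descent test are new even for polynomial $F$ and semi-algebraic $g$.

The two usual tools are not available here. Convex functions need not satisfy the KL inequality \cite{BDLM10}. Fej\'er monotonicity gains a term of order $\|x_{k+1}-x_k\|^2$ per step, while the nonlinearity of $F$ costs a term of order $\|x_{k+1}-x_k\|$. We start instead from self-contracted curves. Manselli and Pucci \cite{MP91} bounded the length of steepest descent curves of quasiconvex functions, and exact proximal sequences of convex functions were treated in \cite{DDDL15}. Riemannian and relaxed versions are in \cite{DDDR18,DDD19}. Gauss-Newton sequences need not be self-contracted, but they can be viewed as proximal sequences with an error proportional to the step. Such errors are outside Rockafellar's summability criteria \cite{Roc76}, and in infinite dimension they can destroy convergence even for convex minimization \cite{GIS01}.

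Our main device makes the length bound of \cite{MP91,DDDL15} stable under these errors. We consider the largest length that a proximal sequence can accumulate when it is allowed to jump, at a fixed price per unit of distance. If the price is high enough, in terms of $m$ alone, this value function is finite. It is then Lipschitz continuous, and it plays the role of the desingularized objective in KL analysis. We obtain a Kantorovich type theorem, a characterization of regularity, a version of the theorem of \cite{Pau16} with regularity in place of tameness, and a result for arbitrarily reweighted scalar losses.

Two limitations should be stated. We only treat points at which $F(x)$ minimizes $g$ and regularity holds, so our results complement \cite{Pau16} and do not contain it. Also, our constants deteriorate faster than exponentially in $m$. We prove that they must depend on $m$, but we do not determine the optimal rate.

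The results are stated in Section \ref{sec:setting}. Section \ref{sec:prelim} collects the facts from nonsmooth analysis and geometry that we need, Section \ref{sec:value} constructs the value functions, and Section \ref{sec:proofs} gives the proofs of the main results.

\section{Problem setting and main results}
\label{sec:setting}

Our problem is
\begin{equation}\label{eq:problem}
\min_{x\in\RR^n}\ g(F(x)).
\end{equation}

\begin{assumption}\label{ass:main}
$F=(f_1,\dots,f_m)\colon\RR^n\to\RR^m$ is $\mathcal C^1$. The function $g\colon\RR^m\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex, and $C=\argmin g$ is nonempty.
\end{assumption}

We write $\nabla F(x)\in\RR^{m\times n}$ for the Jacobian and $\BB$ for the closed Euclidean unit ball. A point $x$ is a \emph{solution} if $F(x)\in C$. As in \cite{Rob76,BF95}, it is \emph{regular} if
\[
0\in\inte\big(F(x)+\nabla F(x)\RR^n-C\big).
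\]
This holds when $\nabla F(x)$ is onto. At a solution of a system of equalities and inequalities, it is the Mangasarian-Fromovitz condition.

Scheme \eqref{eq:algo} contains the prox-linear and Levenberg-Marquardt methods ($\Delta_k=+\infty$), trust region methods ($\mu_k=0$), and their line search versions. A finite radius $\Delta_k$ is allowed only if the objective of Step 2 is finite somewhere in $\Delta_k\BB$; this is automatic when $g(F(x_k))<+\infty$. The parameters could stop the method artificially, so to identify the limit we will use the condition
\begin{equation}\label{eq:nonsum}
\sum_{k\ge0}\frac{\alpha_k}{1+\mu_k+1/\Delta_k}=+\infty .
\end{equation}
Throughout the text,
\[
L=\big(5\sqrt{m+1}\,\big)^{m+1}.
\]

\begin{theorem}\label{th:main}
Under Assumption \ref{ass:main}, suppose that $A\in\RR^{m\times n}$ and $\sigma,\rho>0$ satisfy
\begin{gather}
\sigma\rho\,\BB\subset F(x_0)+\rho A\BB-C,\label{eq:H1}\\
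\|\nabla F(x)-A\|\le\frac{\sigma}{5400L^3}\quad\text{whenever }\|x-x_0\|\le2L\rho.\label{eq:H2}
\end{gather}
Then, for every choice of the parameters, scheme \eqref{eq:algo} is well defined and
\[
\sum_{k\ge0}\|x_{k+1}-x_k\|\le2L\rho .
\]
In particular $x_k$ converges. If \eqref{eq:nonsum} holds, its limit is a solution.
\end{theorem}

\begin{remark}
The hypotheses involve $g$ only through $C$, and the constants do not involve $n$. For instance, suppose that $\nabla F$ is $M$-Lipschitz, that $\nabla F(x_0)\nabla F(x_0)^T\succeq s^2I$ with $s>0$, and that $r=\dist(F(x_0),C)>0$. Take $A=\nabla F(x_0)$, $\sigma=s/2$ and $\rho=2r/s$. The theorem applies under the Kantorovich type condition $Mr/s^2\le1/(43200L^4)$, and bounds the length by $4Lr/s$. Path length bounds of this form are known, with much better constants, for gradient descent on overparametrized least squares \cite{OS19}.
\end{remark}

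The local form of Theorem \ref{th:main} characterizes regularity.

\begin{theorem}\label{th:local}
Under Assumption \ref{ass:main}, the following are equivalent for a solution $\bar x$.
\begin{itemize}
\item[(i)] $\bar x$ is regular.
\item[(ii)] There are $K,r>0$ with the following property. If $\|b\|\le r$ and $\|x_0-\bar x\|\le r$, then for every choice of the parameters, scheme \eqref{eq:algo} applied to $F+b$ is well defined, its length is at most $K\dist(F(x_0)+b,C)$, and under \eqref{eq:nonsum} its limit $x_\infty$ satisfies $F(x_\infty)+b\in C$.
\end{itemize}
In (i)$\Rightarrow$(ii), $K$ and $r$ depend only on $F$, $C$ and $\bar x$. In particular, a sequence generated by \eqref{eq:algo} which accumulates at a regular solution has finite length and converges to it.
\end{theorem}

We turn to the method of \cite{Pau16} for minimizing $g\circ F$ over a closed convex set $D$. It starts from $x_0\in D$, with $\underline\mu>0$ and $\tau>1$. At iteration $k$ it tries $\mu=\underline\mu,\tau\underline\mu,\tau^2\underline\mu,\dots$ and computes the minimizer $w$ over $D$ of
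\[
q_{k,\mu}(w)=g\big(F(x_k)+\nabla F(x_k)(w-x_k)\big)+\tfrac{\mu}{2}\|w-x_k\|^2 .
\]
The first pair $(\mu,w)$ with $g(F(w))\le q_{k,\mu}(w)$ becomes $(\mu_k,x_{k+1})$.

\begin{theorem}\label{th:global}
Under Assumption \ref{ass:main}, suppose that $g$ is finite valued and $\nabla F$ is locally Lipschitz. If the backtracking sequence has an accumulation point $\bar x$ with
\begin{equation}\label{eq:regD}
0\in\inte\big(F(\bar x)+\nabla F(\bar x)(D-\bar x)-C\big),
\end{equation}
then $F(\bar x)\in C$, the sequence has finite length and converges to $\bar x$, and $(\mu_k)$ is bounded.
\end{theorem}

If \eqref{eq:regD} holds on all of $D$, we recover the alternative of \cite{Pau16}, escape to infinity or finite length, with no definability assumption.

For sums of scalar losses, the outer function may change at each iteration. Given weights $\omega_{k,i}\ge0$, consider
\begin{equation}\label{eq:weighted}
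x_{k+1}=x_k+\argmin_{d\in\RR^n}\Big\{\sum_{i=1}^m\omega_{k,i}\,g_i\big(f_i(x_k)+\langle\nabla f_i(x_k),d\rangle\big)+\frac12\|d\|^2\Big\}.
\end{equation}
This covers incremental, mini-batch and iteratively reweighted methods. The next result holds for every sequence of weights, hence for every realization of any sampling rule.

\begin{theorem}\label{th:weighted}
For each $m$ and $\chi\ge1$ there is $\Lambda\ge1$ with the following property. Let $F\colon\RR^n\to\RR^m$ be $\mathcal C^1$, and let each $g_i\colon\RR\to\RR$ be convex with a minimizer $z_i$. Let $\sigma>0$ and $\sigma^2I\preceq AA^T\preceq\chi^2\sigma^2I$. Put $R=2\Lambda\|F(x_0)-z\|/\sigma$, and suppose that $\|\nabla F(x)-A\|\le\sigma/(14\Lambda)$ whenever $\|x-x_0\|\le R$. Then every sequence \eqref{eq:weighted} has length at most $R$. Its limit $x_\infty$ satisfies $f_i(x_\infty)\in\argmin g_i$ for each $i$ such that $\sum_k\omega_{k,i}=+\infty$.
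\end{theorem}

Finally, no dimension free constant can be used in \eqref{eq:H2}.

\begin{proposition}\label{prop:cycle}
For each $m\ge2$ there are a weighted $\ell^1$ norm $g$ on $\RR^m$ and a $\mathcal C^\infty$ map $F\colon\RR^m\to\RR^m$, with $F(0)=0$ and $\|\nabla F-I\|\le6(m-1)^{-1/4}$ everywhere, such that \eqref{eq:algo} has a nonconstant periodic orbit with $\alpha_k=1$, $\Delta_k=+\infty$ and periodic $\mu_k>0$.
\end{proposition}

In this example \eqref{eq:H1} holds with $A=I$, $\sigma=1/2$ and $\rho=2\|F(x_0)\|$.

\begin{remark}
An injective Jacobian, the classical hypothesis in zero residual least squares, cannot replace regularity. Let $F(x)=(x,x^2)$, $a_j=4^{-j}$ and
\[
g(y)=\max\Big\{\|y\|^4,\ \sup_{j\ge1}\big(2a_jy_1-y_2-\tfrac34a_j^2\big)\Big\}.
\]
Then $C=\{0\}$ and the only solution is $0$. At $F(x)$, the $j$th affine piece equals $a_j^2/4-(x-a_j)^2$. At $x=a_j$ it exceeds $\|F(x)\|^4$ and the other pieces are negative. Thus $(2a_j,-1)$ is a subgradient of $g$ at $F(a_j)$, and it is annihilated by $\nabla F(a_j)^T$. The points $a_j\to0$ are therefore fixed points of \eqref{eq:algo} which are not solutions.
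\end{remark}

\section{Notations and preliminary results}
\label{sec:prelim}

\subsection{Notations}
Subdifferentials $\partial$ and normal cones $N_K$ are those of convex analysis, for the standard inner product. Matrices carry the operator norm. We write $[g\le t]=\{y:\ g(y)\le t\}$. For a positive definite $m\times m$ matrix $G$, we set
\[
\langle y,y'\rangle_G=y^TG^{-1}y',
\]
with associated norm $\|\cdot\|_G$ and distance $\dist_G$. The projection onto a nonempty closed convex set $K$ for this norm is denoted by $P_K$. Both $P_K$ and $I-P_K$ are nonexpansive for $\|\cdot\|_G$, and
\begin{equation}\label{eq:proj}
P_K(u+Gv)=u\qquad\text{for all }u\in K,\ v\in N_K(u).
\end{equation}
A \emph{relaxed projection} onto $K$ is a map $(1-\alpha)I+\alpha P_K$ with $\alpha\in[0,1]$. It is nonexpansive and fixes the points of $K$.

\subsection{Results from nonsmooth analysis}
In this subsection we assume the hypotheses of Theorem \ref{th:main} and set $\varepsilon=\sigma/(5400L^3)$. The first lemma is a quantitative form of the stability of regularity, which goes back to Robinson \cite{Rob76}.

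\begin{lemma}\label{lem:persist}
If $\|x-x_0\|\le2L\rho$, then $\frac{\sigma\rho}{2}\BB\subset F(x)+3L\rho\,\nabla F(x)\BB-C$.
\end{lemma}
\begin{proof}
The set $Q$ on the right is closed and convex. Let $b\in\sigma\rho\BB$. By \eqref{eq:H1}, $b=F(x_0)+Ad-c$ with $\|d\|\le\rho$ and $c\in C$. The vector $d'=x_0+d-x$ has norm at most $3L\rho$, and
\[
F(x)+\nabla F(x)d'-c-b=\big[F(x)-F(x_0)-A(x-x_0)\big]+(\nabla F(x)-A)d'.
\]
By \eqref{eq:H2}, this has norm at most $5L\rho\varepsilon\le\sigma\rho/2$. Hence $\sigma\rho\BB\subset Q+\frac{\sigma\rho}2\BB$. Comparing support functions gives $\frac{\sigma\rho}2\BB\subset Q$.
\end{proof}

The next lemma describes a Gauss-Newton direction without reference to $\mu_k$ or $\Delta_k$.

\begin{lemma}\label{lem:mult}
If $\|x_k-x_0\|\le2L\rho$, then $d_k$ exists. Set $u_k=F(x_k)+\nabla F(x_k)d_k$ and $C_k=[g\le g(u_k)]$. There is $v_k\in N_{C_k}(u_k)$ such that
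\[
d_k=-\nabla F(x_k)^Tv_k,\qquad\|v_k\|\le\frac{6L}{\sigma}\|d_k\|.
\]
\end{lemma}
\begin{proof}
Write $y=F(x_k)$ and $J=\nabla F(x_k)$. By Lemma \ref{lem:persist}, the function $d\mapsto g(y+Jd)$ attains the value $\min g$. This gives a minimizer in Step 2 when $\mu_k=0$ and $\Delta_k=+\infty$. In the other cases the subproblem is proper, lower semicontinuous and coercive. The minimizers form a closed convex set, so $d_k$ exists, and $g(u_k)$ is finite.

The vector $d_k$ has least norm in $S=\{d:\ y+Jd\in C_k\}$, because a shorter element of $S$ would be a shorter minimizer in Step 2. Thus $-d_k\in N_S(d_k)$.

Let $v\in N_{C_k}(u_k)$ be nonzero. Lemma \ref{lem:persist} gives $d'$ with $\|d'\|\le3L\rho$ such that $c=y+Jd'+\frac{\sigma\rho}{2}v/\|v\|$ belongs to $C\subset C_k$. The inequality $\langle v,c-u_k\rangle\le0$ reads
\begin{equation}\label{eq:multbound}
\frac{\sigma\rho}2\|v\|\le\langle J^Tv,d_k-d'\rangle .
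\end{equation}
So $N_{C_k}(u_k)\cap\ker J^T=\{0\}$. Under this condition $N_S(d_k)=J^TN_{C_k}(u_k)$ by \cite[Theorem 6.14]{RW98}, which yields $v_k$. For $v=v_k$, the right side of \eqref{eq:multbound} equals $\langle d_k,d'\rangle-\|d_k\|^2\le3L\rho\|d_k\|$.
\end{proof}

\subsection{Results from geometry}
Fix a positive definite matrix $G$ and set $\eta=1/(2\sqrt{m+1})$. Let $E$ be a maximal $\eta$-separated subset of the unit sphere of $\|\cdot\|_G$. Every unit vector is within $\eta$ of $E$, and comparison of volumes gives
\begin{equation}\label{eq:net}
|E|\le(1+2/\eta)^m\le\eta L .
\end{equation}
The second half of the next proof is the classical argument for self-contracted curves \cite{MP91,DDDL15,DDD19}. The first half shows that it applies when nested sets are visited in any order.

\begin{lemma}\label{lem:orbit}
Let $K_0,\dots,K_{q-1}$ be nonempty closed convex sets, any two of which are comparable for inclusion. Let $w_{j+1}=T_jw_j$, where $T_j$ is a relaxed projection onto $K_j$. If $w_1\ne w_0$, there is $e\in E$ such that
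\[
\langle e,w_l-w_0\rangle_G\ge\eta\|w_1-w_0\|_G\qquad\text{for }l=1,\dots,q.
\]
\end{lemma}
\begin{proof}
For all $i$, $j$ and $w$, we have $\dist_G(T_jw,K_i)\le\dist_G(w,K_i)$. If $K_j\subset K_i$, this follows from convexity of the distance to $K_i$. If $K_i\subset K_j$, it holds because $T_j$ is nonexpansive and fixes $K_i$.

Hence the points $w_l$ with $l>i$ lie in the closed convex set
\[
K_i'=\{w:\ \dist_G(w,K_i)\le\dist_G(w_{i+1},K_i)\}.
\]
Since $\|w_i-w_{i+1}\|_G=\dist_G(w_i,K_i)-\dist_G(w_{i+1},K_i)$, the point $w_{i+1}$ is the projection of $w_i$ onto $K_i'$. Therefore
\[
\|w_l-w_i\|_G^2\ge\|w_l-w_{i+1}\|_G^2+\|w_{i+1}-w_i\|_G^2\qquad(i<l).
\]
For $1\le i\le l$ this gives $\|w_l-w_0\|_G\ge\|w_1-w_0\|_G$ and $\|w_l-w_i\|_G\le\|w_l-w_0\|_G$. The last inequality implies $\langle w_i-w_0,w_l-w_0\rangle_G\ge0$.

The unit vectors $n_l=(w_l-w_0)/\|w_l-w_0\|_G$ thus have nonnegative inner products. Let $p$ be the point of least norm in their convex hull. It is a convex combination of at most $m+1$ of them, so $\|p\|_G^2\ge1/(m+1)=4\eta^2$. Moreover $\langle p,n_l\rangle_G\ge\|p\|_G^2$ for all $l$. Any $e\in E$ within $\eta$ of $p/\|p\|_G$ satisfies $\langle e,n_l\rangle_G\ge\eta$, and the result follows.
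\end{proof}

The next lemma is needed only for Theorem \ref{th:weighted}. Length bounds of this kind for products of projections are due to G\"unt\"urk and Thao \cite{GT19}. We include a short proof for our case. Let $P_i$ be the projection onto $H_i=\{y:\ y_i=0\}$. If $G_i$ is the $i$th column of $G$, then
\begin{equation}\label{eq:Pi}
P_iy=y-\frac{y_i}{G_{ii}}G_i,\qquad\|G_i\|_G=\sqrt{G_{ii}} .
\end{equation}

\begin{lemma}\label{lem:kaczmarz}
Suppose that $\sigma^2I\preceq G\preceq\chi^2\sigma^2I$. There is $\Lambda\ge1$, depending only on $m$ and $\chi$, such that every finite path $w_{j+1}=P_{i_j}w_j$ satisfies $\sum_j\|w_{j+1}-w_j\|_G\le\Lambda\|w_0\|_G$.
\end{lemma}
\begin{proof}
Set $\beta=\chi\sqrt m$ and $H_S=\bigcap_{i\in S}H_i$. By \eqref{eq:Pi},
\begin{equation}\label{eq:linreg}
\dist_G(y,H_S)\le\frac{\sqrt m}{\sigma}\max_{i\in S}|y_i|\le\beta\max_{i\in S}\dist_G(y,H_i).
\end{equation}
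We prove by induction on $p$ that a path $w_0,\dots,w_N$ using at most $p$ distinct indices has length at most $\Lambda_p(\|w_0\|_G^2-\|w_N\|_G^2)^{1/2}$. We start with $\Lambda_0=0$.

Suppose that the path uses a set $S$ of $p$ indices. Let $r(y)=\dist_G(y,H_S)$ and $M=\Lambda_{p-1}^2+1$. Each step decreases both $\|\cdot\|_G^2$ and $r^2$ by its squared length. Cut the path into consecutive blocks, closing a block as soon as it has used all of $S$. A last, incomplete block may remain.

Consider a complete block from $y$ to $y'$, of length $\ell$. All its steps but the last use only $p-1$ indices. The induction hypothesis and the Cauchy-Schwarz inequality give
\[
\ell^2\le M\big(r(y)^2-r(y')^2\big)\le2Mr(y)\big(r(y)-r(y')\big).
\]
The block meets every $H_i$ with $i\in S$, so $r(y)\le\beta\ell$ by \eqref{eq:linreg}. Hence $\ell\le2M\beta(r(y)-r(y'))$. The complete blocks therefore have total length at most
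\[
2M\beta\big(r(w_0)-r(w_N)\big)\le2M\beta\big(r(w_0)^2-r(w_N)^2\big)^{1/2}.
\]
The induction hypothesis applies to the incomplete block. So $\Lambda_p=2M\beta+\Lambda_{p-1}$ is suitable, and we take $\Lambda=\Lambda_m$.
\end{proof}

\section{Value functions and fundamental properties}
\label{sec:value}

Let $g$ be as in Assumption \ref{ass:main} and let $G$ be positive definite. Denote by $\TT$ the set of all relaxed projections onto the sets $[g\le t]$, for real $t\ge\min g$. Define
\begin{equation}\label{eq:defV}
V(y)=\sup\ \sum_{j=0}^{N-1}\Big(\|p_j-T_jp_j\|_G-L\|p_j-\hat p_j\|_G\Big),\qquad\hat p_0=y,\quad\hat p_{j+1}=T_jp_j .
\end{equation}
The supremum runs over $N\ge0$, $T_j\in\TT$ and $p_j\in\RR^m$. In words, a player starts at $y$, earns the length of each relaxed projection, and may jump between projections at price $L$. The value function of \cite{BP16,Pau16} is that of a single subproblem, whereas $V$ accounts for the whole future of the sequence.

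\begin{lemma}\label{lem:V}
The function $V$ has the following properties.
\begin{enumerate}
\item $0\le V(y)\le L\dist_G(y,C)$ for all $y\in\RR^m$.
\item $V$ is $L$-Lipschitz for $\|\cdot\|_G$.
\item $V(Ty)+\|y-Ty\|_G\le V(y)$ for all $y\in\RR^m$ and $T\in\TT$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The choice $N=0$ gives $V\ge0$. For the upper bound, fix $z\in C$ and $T_0,\dots,T_{N-1}\in\TT$. Let $T_N$ be the constant map with value $z$, which is the projection onto $\{z\}$. For $0\le j\le N$ and $w\in\RR^m$, set
\[
O_j(w)=\{w,\ T_jw,\ T_{j+1}T_jw,\ \dots,\ T_N\cdots T_jw\},\qquad
W_j(w)=\sum_{e\in E}\ \max_{p\in O_j(w)}\langle e,z-p\rangle_G .
\]
We have $W_j\ge0$ because $z\in O_j(w)$, and $W_j(z)=0$ because all the maps fix $z$. Each point of the orbit is a nonexpansive function of $w$. By \eqref{eq:net}, $W_j$ is therefore $\eta L$-Lipschitz.

We claim that, for $j<N$,
\begin{equation}\label{eq:Wdec}
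W_j(w)\ge W_{j+1}(T_jw)+\eta\|w-T_jw\|_G .
\end{equation}
Indeed $O_j(w)=\{w\}\cup O_{j+1}(T_jw)$, so each term of $W_j(w)$ is at least the corresponding term of $W_{j+1}(T_jw)$. Suppose $T_jw\ne w$. The sublevel sets of $g$, together with $\{z\}$, are totally ordered by inclusion. Lemma \ref{lem:orbit} thus gives $e\in E$ with
\[
\langle e,z-w\rangle_G\ge\langle e,z-p\rangle_G+\eta\|w-T_jw\|_G\qquad\text{for all }p\in O_{j+1}(T_jw).
\]
This proves \eqref{eq:Wdec}.

Now take $p_j$ and $\hat p_j$ as in \eqref{eq:defV}. By \eqref{eq:Wdec} and the Lipschitz bound,
\[
\eta\|p_j-T_jp_j\|_G\le W_j(\hat p_j)-W_{j+1}(\hat p_{j+1})+\eta L\|p_j-\hat p_j\|_G .
\]
Summing over $j$, we see that the sum in \eqref{eq:defV} is at most $W_0(y)/\eta\le L\|y-z\|_G$.

2. The function $V$ is finite, and it is a supremum of $L$-Lipschitz functions of $y$.

3. Any admissible choice for $Ty$ can be preceded by the step $p_0=y$, $T_0=T$.
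\end{proof}

\begin{remark}
Take $G=I$. A proximal point $u$ of $y$ for $g$, with any parameter, is the projection of $y$ onto $[g\le g(u)]$. Suppose that $u_k$ is a proximal point of $y_k$ and that $\|y_{k+1}-u_k\|\le\|y_k-u_k\|/(2L)$. Lemma \ref{lem:V} gives $\sum_k\|y_k-u_k\|\le2L\dist(y_0,C)$. In finite dimension, the proximal method thus tolerates a constant relative error without any correction step; compare \cite{Roc76,GIS01}.
\end{remark}

For separable functions, one value function serves all weights at once.

\begin{lemma}\label{lem:U}
Let $G$ and $\Lambda$ be as in Lemma \ref{lem:kaczmarz}. There is a seminorm $U\le\Lambda\|\cdot\|_G$ on $\RR^m$ such that
\[
U(u)+\|Gv\|_G\le U(u+Gv)\qquad\text{whenever }u_iv_i\ge0\text{ for all }i.
\]
\end{lemma}
\begin{proof}
Let $U(y)$ be the supremum of the lengths of the paths of Lemma \ref{lem:kaczmarz} starting at $y$. The $P_i$ are linear, so for a fixed sequence of indices the length is a seminorm in $y$. Hence $U$ is a seminorm, and $U\le\Lambda\|\cdot\|_G$. By construction, $U(P_iu)+\|u-P_iu\|_G\le U(u)$.

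By continuity, we may assume that no coordinate of $u$ vanishes. Take $\xi\in\partial U(u)$. By \eqref{eq:Pi},
\[
-\frac{u_i}{G_{ii}}\langle\xi,G_i\rangle\le U(P_iu)-U(u)\le-\frac{|u_i|}{\sqrt{G_{ii}}} .
\]
Since $u_iv_i\ge0$, it follows that $v_i\langle\xi,G_i\rangle\ge|v_i|\,\|G_i\|_G$. Summing over $i$ gives
\[
U(u+Gv)-U(u)\ge\langle\xi,Gv\rangle\ge\|Gv\|_G.\qedhere
\]
\end{proof}

\section{Proofs of the main results}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:main}}

We show that, in a suitable fixed metric, $y_k=F(x_k)$ follows relaxed projections up to small relative errors. Write $A_k=\nabla F(x_k)$ and $s_k=x_{k+1}-x_k=\alpha_kd_k$.

\paragraph{Choice of the metric}
Set
\[
\varepsilon=\frac{\sigma}{5400L^3},\qquad\kappa=\frac{6L}{\sigma},\qquad\delta=\frac{\sigma}{180L^2},\qquad\theta=\frac1{10L}.
\]
Each of $\varepsilon/\delta$, $\varepsilon\kappa$ and $\delta\kappa$ is at most $\theta/3$. Let $G=AA^T+\delta^2I$; the second term is needed because $A$ may fail to be onto. For all $w\in\RR^n$ and $y,v\in\RR^m$,
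\begin{equation}\label{eq:norms}
\|Aw\|_G\le\|w\|,\qquad\|y\|_G\le\|y\|/\delta,\qquad\|Gv\|_G\ge\|A^Tv\|.
\end{equation}
Let $V$ be the value function \eqref{eq:defV} for this metric.

\paragraph{Estimates for one step}
Suppose that $\|x_k-x_0\|\le2L\rho$, and take $u_k$, $C_k$, $v_k$ from Lemma \ref{lem:mult}. Set $P=P_{C_k}$ and $T_k=(1-\alpha_k)I+\alpha_kP\in\TT$. By \eqref{eq:proj}, the point $\tilde y=u_k+Gv_k$ satisfies $P\tilde y=u_k$. Since $y_k=u_k+A_kA_k^Tv_k$, we have
\begin{equation}\label{eq:split}
y_k-\tilde y=-(A_k-A)d_k+A(A_k-A)^Tv_k-\delta^2v_k .
\end{equation}
Using \eqref{eq:norms} and $\|v_k\|\le\kappa\|d_k\|$, we get
\[
\|y_k-\tilde y\|_G\le(\varepsilon/\delta+\varepsilon\kappa+\delta\kappa)\|d_k\|\le\theta\|d_k\|,
\qquad\|Gv_k\|_G\ge(1-\varepsilon\kappa)\|d_k\|.
\]
As $P$ and $I-P$ are nonexpansive,
\begin{equation}\label{eq:onestep}
\|Py_k-u_k\|_G\le\theta\|d_k\|,\qquad\|y_k-Py_k\|_G\ge(1-2\theta)\|d_k\|\ge\tfrac45\|d_k\|.
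\end{equation}
Lemma \ref{lem:V} then gives
\begin{equation}\label{eq:dec1}
0\le V(T_ky_k)\le V(y_k)-\tfrac45\|s_k\|.
\end{equation}

Suppose in addition that $\|x_{k+1}-x_0\|\le2L\rho$. By \eqref{eq:H2}, $\|y_{k+1}-y_k-A_ks_k\|\le2\varepsilon\|s_k\|$. Moreover $y_k+A_ks_k=(1-\alpha_k)y_k+\alpha_ku_k$. With \eqref{eq:onestep}, this yields
\[
\|y_{k+1}-T_ky_k\|_G\le(2\varepsilon/\delta+\theta)\|s_k\|\le\frac{\|s_k\|}{5L}.
\]
Since $V$ is $L$-Lipschitz, we conclude that
\begin{equation}\label{eq:dec2}
V(y_{k+1})\le V(y_k)-\tfrac12\|s_k\|.
\end{equation}

\paragraph{The sequence stays in the ball and has finite length}
We prove by induction that $x_0,\dots,x_k$ are well defined and that
\begin{equation}\label{eq:induction}
\sum_{j<k}\|s_j\|+2V(y_k)\le2L\rho .
\end{equation}
By \eqref{eq:H1}, $y_0+Ad\in C$ for some $d$ with $\|d\|\le\rho$. So $\dist_G(y_0,C)\le\rho$, and Lemma \ref{lem:V} gives the case $k=0$.

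Assume \eqref{eq:induction} at rank $k$. Then $\|x_k-x_0\|\le2L\rho$, so $d_k$ exists, and \eqref{eq:dec1} gives $\|s_k\|\le2V(y_k)$. By \eqref{eq:induction} again, $\|x_{k+1}-x_0\|\le2L\rho$. Thus \eqref{eq:dec2} applies and gives \eqref{eq:induction} at rank $k+1$. This proves the length bound, and $x_k$ converges to some $x_\infty$.

\paragraph{The limit is a solution}
Assume \eqref{eq:nonsum}. Since $\sum_k\alpha_k\|d_k\|<+\infty$, there is a subsequence along which $(1+\mu_k+1/\Delta_k)\|d_k\|\to0$. For large $k$ in this subsequence, $\|d_k\|<\Delta_k$. By convexity, $-\mu_kd_k$ is then a subgradient of $d\mapsto g(y_k+A_kd)$ at $d_k$. Lemma \ref{lem:persist} provides $d'$ with $\|d'\|\le3L\rho$ and $y_k+A_kd'\in C$. Hence
\[
g(u_k)\le\min g+\mu_k\langle d_k,d'-d_k\rangle\le\min g+3L\rho\,\mu_k\|d_k\|.
\]
Along the subsequence, $u_k\to F(x_\infty)$ and the right side tends to $\min g$. Lower semicontinuity gives $F(x_\infty)\in C$. \qed

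\subsection{Proof of Theorem \ref{th:local}}

Let $A=\nabla F(\bar x)$.

\paragraph{(i)$\Rightarrow$(ii)}
The set $F(\bar x)+A\RR^n-C$ contains a simplex with $0$ in its interior. The simplex has finitely many vertices, so by convexity there are $\sigma,\bar\rho>0$ with
\[
4\sigma\bar\rho\,\BB\subset F(\bar x)+\bar\rho A\BB-C.
\]
Let $y_0=F(x_0)+b$, let $c$ be its Euclidean projection onto $C$, and set $\rho=\|y_0-c\|/\sigma$. If $\rho=0$, the sequence is constant and there is nothing to prove.

For $r$ small enough, we have $\|c-F(\bar x)\|\le2\sigma\bar\rho$ and $\rho\le\bar\rho$. Then $2\sigma\bar\rho\BB\subset c+\bar\rho A\BB-C$. The set $c-C$ is convex and contains $0$, so multiplying by $\rho/\bar\rho$ gives $2\sigma\rho\BB\subset c+\rho A\BB-C$. Consequently $\sigma\rho\BB\subset y_0+\rho A\BB-C$, which is \eqref{eq:H1} for $F+b$.

As $r\to0$, the balls $x_0+2L\rho\BB$ shrink uniformly to $\bar x$. So \eqref{eq:H2} also holds for small $r$. Theorem \ref{th:main} gives (ii) with $K=2L/\sigma$.

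\paragraph{(ii)$\Rightarrow$(i)}
Suppose that $\bar x$ is not regular. By separation, there is a unit vector $v$ with $A^Tv=0$ and $\langle v,c-F(\bar x)\rangle\le0$ for all $c\in C$. Apply (ii) with $x_0=\bar x$, $b=tv$ for small $t>0$, $\mu_k=\alpha_k=1$ and $\Delta_k=+\infty$. The limit $x(t)$ satisfies $\|x(t)-\bar x\|\le Kt$ and $F(x(t))+tv\in C$. Thus
\[
0\ge\langle v,F(x(t))+tv-F(\bar x)\rangle=t+o(t),
\]
a contradiction.

The last assertion of the theorem follows by applying (ii), with $b=0$, from an iterate close to $\bar x$. \qed

\subsection{Proof of Theorem \ref{th:global}}

We first bound $\mu_k$ as in \cite{Pau16}. Let $B$ be compact and suppose that $x_k\in B$. Take $\xi\in\partial g(F(x_k))$. Every trial point $w$ satisfies $q_{k,\mu}(w)\le q_{k,\mu}(x_k)$, so
\[
\|w-x_k\|\le2\|\nabla F(x_k)^T\xi\|/\underline\mu .
\]
The trial points therefore lie in a bounded set that depends only on $B$. Since $g$ and $\nabla F$ are Lipschitz on bounded sets, there is $M_B$ such that the test succeeds whenever $\mu\ge M_B$. So the method is well defined, and $\mu_k\le\max\{\underline\mu,\tau M_B\}$ whenever $x_k\in B$.

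For all $w\in D$ we have $g(F(x_{k+1}))\le q_{k,\mu_k}(w)$. The choice $w=x_k$ shows that $g(F(x_k))$ is nonincreasing, and so it converges to $g(F(\bar x))$. Passing to the limit along a subsequence tending to $\bar x$, we find $\bar\mu$ such that
\[
g(F(\bar x))\le g\big(F(\bar x)+\nabla F(\bar x)(w-\bar x)\big)+\tfrac{\bar\mu}2\|w-\bar x\|^2\qquad\text{for all }w\in D.
\]
By \eqref{eq:regD}, some $\bar w\in D$ satisfies $F(\bar x)+\nabla F(\bar x)(\bar w-\bar x)\in C$. Take $w=\bar x+t(\bar w-\bar x)$ with $t\in(0,1]$. Convexity gives $t\,(g(F(\bar x))-\min g)\le O(t^2)$. Hence $F(\bar x)\in C$.

Now set $\tilde F(x)=(F(x),x)$. Let $\tilde g(y,w)$ equal $g(y)$ if $w\in D$ and $+\infty$ otherwise, so that $\argmin\tilde g=C\times D$. The backtracking sequence is an instance of \eqref{eq:algo} for $(\tilde g,\tilde F)$, with $\alpha_k=1$ and $\Delta_k=+\infty$. A pair $(b,b')$ belongs to $\tilde F(\bar x)+\nabla\tilde F(\bar x)\RR^n-C\times D$ exactly when $b-\nabla F(\bar x)b'$ belongs to $F(\bar x)+\nabla F(\bar x)(D-\bar x)-C$. So $\bar x$ is a regular solution for $(\tilde g,\tilde F)$. Theorem \ref{th:local} gives finite length and convergence, and the first paragraph then shows that $(\mu_k)$ is bounded. \qed

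\subsection{Proof of Theorem \ref{th:weighted}}

Let $G=AA^T$, and take $\Lambda$ and $U$ from Lemmas \ref{lem:kaczmarz} and \ref{lem:U}. The seminorm $U$ is $\Lambda$-Lipschitz for $\|\cdot\|_G$, and \eqref{eq:norms} holds with $\sigma$ in place of $\delta$. Set $\gamma=1/(14\Lambda)$, $d_k=x_{k+1}-x_k$, $y_k=F(x_k)$, $A_k=\nabla F(x_k)$ and $u_k=y_k+A_kd_k$. The optimality condition in \eqref{eq:weighted} is
\[
d_k=-A_k^Tv_k,\qquad v_{k,i}=\omega_{k,i}\xi_{k,i},\qquad\xi_{k,i}\in\partial g_i(u_{k,i}).
\]
Since $0\in\partial g_i(z_i)$, monotonicity gives $v_{k,i}(u_{k,i}-z_i)\ge0$.

Suppose that $\|x_k-x_0\|\le R$. Then $\|d_k\|\ge(1-\gamma)\sigma\|v_k\|\ge\sigma\|v_k\|/2$. Identity \eqref{eq:split}, without its last term, gives $\|y_k-u_k-Gv_k\|_G\le3\gamma\|d_k\|$. Also $\|Gv_k\|_G\ge(1-2\gamma)\|d_k\|$. By Lemma \ref{lem:U},
\[
0\le U(u_k-z)\le U(y_k-z)-(1-2\gamma-3\Lambda\gamma)\|d_k\|\le U(y_k-z)-\tfrac9{14}\|d_k\|.
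\]
If also $\|x_{k+1}-x_0\|\le R$, then $\|y_{k+1}-u_k\|_G\le2\gamma\|d_k\|$, and so
\[
U(y_{k+1}-z)\le U(y_k-z)-\tfrac12\|d_k\|.
\]
These two estimates replace \eqref{eq:dec1} and \eqref{eq:dec2}. Since $2U(y_0-z)\le R$, the induction used for \eqref{eq:induction} gives $\sum_k\|d_k\|\le R$.

It follows that $u_k\to F(x_\infty)$ and $\sum_k\omega_{k,i}|\xi_{k,i}|\le\sum_k\|v_k\|<+\infty$. If $\sum_k\omega_{k,i}=+\infty$, a subsequence of $(\xi_{k,i})_k$ tends to $0$. The graph of $\partial g_i$ is closed, so $0\in\partial g_i(f_i(x_\infty))$. \qed

\subsection{Proof of Proposition \ref{prop:cycle}}

\paragraph{A cycle of inexact projections}
Let $N=m-1$ and $t=N^{-1/4}$. For $0\le j\le N$, set
\[
x_j=(\underbrace{0,\dots,0}_{j},\underbrace{1,\dots,1}_{N-j},jt),
\]
and let $x_{N+1}=x_0$ and $d_j=x_{j+1}-x_j$. Let $\Pi_j$ be the map which sets the first $j+1$ coordinates to zero.

For $j<N$ we have $\|x_{j+1}-\Pi_jx_j\|=t$ and $\|d_j\|\ge1$. For $j=N$ we have $\|x_{N+1}-\Pi_Nx_N\|=\sqrt N=Nt^2$ and $\|d_N\|\ge Nt$. In both cases,
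\[
\|x_{j+1}-\Pi_jx_j\|\le t\|d_j\|.
\]

\paragraph{The outer function}
Let $g(y)=\sum_{i=1}^mM^{-2i}|y_i|$ and $\lambda_j=M^{2j+3}$, where $M>1$. Let $u_j$ be the proximal point of $x_j$ for $\lambda_jg$. It is obtained by soft thresholding, with thresholds at least $M$ on the first $j+1$ coordinates and at most $1/M$ on the others. So $u_j\to\Pi_jx_j$ as $M\to+\infty$. Fix $M$ so large that each $p_j=u_j-x_j$ is nonzero and satisfies $\|p_j-d_j\|\le2t\|d_j\|$. Note that $-p_j/\lambda_j\in\partial g(u_j)$.

\paragraph{The inner map}
Consider the rotation of a plane containing $d_j$ and $p_j$ which takes the direction of $d_j$ to that of $p_j$, extended by the identity on the orthogonal complement. Let $A_j$ be this rotation multiplied by $c_j=\|p_j\|/\|d_j\|$. Then
\[
A_jd_j=p_j,\qquad A_j^Tp_j=c_j^2d_j,\qquad\|A_j-I\|=\frac{\|p_j-d_j\|}{\|d_j\|}\le2t .
\]
With $\mu_j=c_j^2/\lambda_j$, we get $A_j^T(-p_j/\lambda_j)+\mu_jd_j=0$. Hence $d_j$ is the unique minimizer of $g(x_j+A_jd)+\frac{\mu_j}2\|d\|^2$.

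Choose a $\mathcal C^\infty$ function $\psi\colon\RR^m\to[0,1]$ which equals $1$ near $0$, is supported in $\BB$, and satisfies $\|\nabla\psi\|\le2$. Choose $r>0$ such that the balls $x_j+r\BB$, $0\le j\le N$, are disjoint and do not contain $0$. Set
\[
F(x)=x+\sum_{j=0}^N\psi\Big(\frac{x-x_j}{r}\Big)(A_j-I)(x-x_j).
\]
Then $F(0)=0$, $\|\nabla F-I\|\le6t$, $F(x_j)=x_j$ and $\nabla F(x_j)=A_j$. With the parameters $\mu_0,\dots,\mu_N$ repeated periodically, scheme \eqref{eq:algo} cycles through $x_0,\dots,x_N$. \qed

\end{document}
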